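# A Staircase in Data Memorization via Higher-Order Strong Data Processing Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that recognizes points from a mixture of clusters must memorize information about its training examples. The known lower bounds for this task add up the costs of the individual clusters. We ask whether the cost of a cluster depends on how many other, independent clusters the model has to recognize. For the Gaussian clusters of Feldman, Kornowski and Lyu (2025) it does, and it grows in steps. A single cluster costs $\Theta((1-\tau)/\rho)$, where $\tau$ and $\rho$ are the coefficients of two strong data processing inequalities (SDPIs). We prove that for fixed $\tau,\rho,p$, in a mixture of $k$ clusters in dimension $d$ with $d^{p-1}\ll k\ll d^p$, the optimal memorization per cluster is
$$\Theta\left(\frac{1-\tau^p}{\rho^p}\right).$$
The lower bound holds for all learning algorithms, and a noisy Hebbian rule of degree $p$ matches it within a factor of $4+o(1)$. The proof rests on a new SDPI for distributions that fool low-degree tests. We also give tight bounds for weakly correlated clusters and for exponentially many clusters. In the latter case, clusters that cost $O(1)$ bits in isolation cost $\Theta(d)$ bits each.

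## 1 Introduction

Trained models often retain details of their training examples that have no bearing on the task, and these details can sometimes be extracted (Carlini et al., 2021). One explanation is that natural data consists of many small clusters, each represented by few examples (Feldman, 2020). Brown et al. (2021) proved that on such data, accuracy can force a model to store much irrelevant information.

Feldman, Kornowski and Lyu (2025), henceforth FKL, studied the basic task of telling the points of a cluster from those of a null distribution. They showed that it requires excess memorization $\Omega((1-\tau)/\rho)$. Here $\tau$ is the SDPI coefficient between the sample and the cluster's parameter, and $\rho$ is the one between the sample and a test point. For Gaussian clusters this is tight. For a mixture of $k$ clusters, they obtain a lower bound by summing over the clusters. A corresponding algorithm learns each cluster separately with error below $1/k$, which costs an extra factor of $\log k$.

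Between these bounds lies a question that appears not to have been asked:

> *Does the amount that a model must memorize about one cluster depend on how many other clusters there are?*

There are reasons to expect that it does not. The clusters are independent, and the model answers each query with one bit, without naming a cluster. If test points were exact copies of training points, a Bloom filter would use $O(1)$ bits per point for every $k$ (Bloom, 1970).

The answer matters most when points of a cluster have constant correlation. The additive lower bound is then $O(1)$ bits per cluster, while $\log k$ can be proportional to the dimension. So the existing bounds do not determine whether the model keeps a few bits about each example or a few bits about each coordinate.

### 1.1 Our Contribution

We show that memorization is superadditive, and determine its growth in terms of
$$\kappa_p:=\frac{1-\tau^p}{\rho^p},\qquad p=1,2,\dots$$
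The single-cluster cost found by FKL is $\Theta(\kappa_1)$.

**The memorization staircase (Theorem 4.1).** Fix the correlation within clusters and the number of examples per cluster. If $d^{p-1}\ll k\ll d^p$, the least memorization per cluster that achieves error $\alpha$ lies between $(1-o(1))c_\alpha\kappa_p$ and $4c_\alpha\kappa_p$, where $c_\alpha=\log\frac1{4\alpha(1-\alpha)}$. For example, with one example per cluster and correlation $1/2$ between points of a cluster, the first steps are $\kappa_p=2,\,12,\,56,\,240$.

**Higher-order SDPIs (Theorem 3.3).** The Gaussian SDPI is tight for shifts of the mean. But a model cannot shift the typical member of a large random set in a common direction. More generally, when $k\gg d^{p-1}$, the posterior of a random cluster's empirical mean looks Gaussian to any bounded number of polynomials of degree below $p$. We prove that for such distributions, the memorization bound holds with both SDPI coefficients raised to the power $p$.

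**Tight bounds for weak correlation (Theorem 4.2).** When $\rho=O(1/\log k)$, higher degrees no longer help. We show that the cost per cluster is then $\Theta(\kappa_1\log(2+k/(\rho d)))$, provided that $\rho d$ exceeds a constant multiple of $\log k$. In the scaling that FKL use for mixtures, with $\ell\le\sqrt k$ examples per cluster, this improves their bound $\Omega(kd/(\ell\log k))$ to the optimal $\Theta(kd/\ell)$.

**The top of the staircase (Theorem 4.3).** At constant correlation, with $k=e^{\beta d}$ for a small constant $\beta>0$, the cost per cluster is $\Theta(d)$.

### 1.2 From mixtures of clusters to long-tailed data

FKL view rare concepts as clusters in an embedding space, and show that more examples of a concept reduce the need to memorize it. In the same model, our results identify an opposing effect. A larger corpus that contains more concepts raises the cost of each one, even if every concept has as many examples as before. Conversely, for fixed $k$ and fixed correlation, increasing the embedding dimension lowers the necessary memorization.

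### 1.3 Related Work

The closest work is Section 5 of FKL. We use their model and their decomposition of memorization over clusters. Feldman, Lyu and Talwar (2026) extend the SDPI approach to estimation problems.

When the model must *name* the cluster, a factor of $\log k$ follows from Fano's inequality (Brown et al., 2021), and Xu (2026) obtains sharp constants for such identification problems. In our problem the answer is one bit, so Fano's inequality gives no dependence on $k$. Indeed, our upper bound shows that there is no $\log k$ factor at constant correlation and polynomial $k$.

With one example per cluster, our task is an average-case version of a distance-sensitive Bloom filter (Kirsch and Mitzenmacher, 2006). Goswami et al. (2017) prove space bounds for such filters in Hamming space when false negatives are forbidden. Memorization lower-bounds model size, so our results give space lower bounds for random Gaussian keys with both kinds of error allowed.

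Our algorithm combines two known ideas. Sums of tensor powers underlie higher-order associative memories (Baldi and Venkatesh, 1987; Krotov and Hopfield, 2016) and models of familiarity detection (Bogacz et al., 2001). Gaussian noise is used in the single-cluster algorithm of FKL, which they credit to Lattimore. A staircase at powers of $d$ is also known for the risk of kernel methods (Ghorbani et al., 2021), whereas our lower bound does not restrict the learner.

Our decomposition of polynomials into asymptotically Gaussian ones (Lemma A.2) is a qualitative form of a theorem of De and Servedio (2014); see also Herry, Malicet and Poly (2023). Approximation by mixtures of Gaussian shifts, as in Lemma C.1, is a theme of Eldan (2018) and Eldan, Lehec and Shenfeld (2020).

## 2 Formal Problem Setting

**Notation.** Logarithms are natural. We write $\gamma$ for the standard Gaussian measure in any dimension, $\mu(f)$ for $\int f\,d\mu$, and $D(\mu)$ for $D_{\rm KL}(\mu\|\gamma)$. For $s\in(0,1)$, the channel $U_s$ maps $x$ to $\sqrt s\,x+\sqrt{1-s}\,\xi$ with $\xi\sim\gamma$. It acts on measures and functions, with $(U_s\mu)(f)=\mu(U_sf)$ and $U_sU_r=U_{sr}$. It multiplies Hermite polynomials of degree $q$ by $s^{q/2}$. For $a<1$ we set
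$$\Lambda(a):=-\log\left(1-\max\{a,0\}^2\right).$$
This function is convex and nondecreasing, and $c_\alpha=\Lambda(1-2\alpha)$ for $\alpha\in(0,1/2)$.

**Formal setting.** Fix $\lambda\in(0,1)$. The parameters $\theta_1,\dots,\theta_k\in\mathbb R^d$ are drawn independently from $\gamma$, and cluster $j$ is $\mathcal P_{\theta_j}=\mathcal N(\lambda\theta_j,(1-\lambda^2)I_d)$. The learner receives $S=(S_1,\dots,S_k)$ with $S_j\sim\mathcal P_{\theta_j}^{\ell}$. Section 5 treats clusters of unequal sizes.

The learner outputs a model $M=\mathcal A(S)$, which labels $x$ as positive with probability $h_M(x)$. Let $J$ be uniform in $[k]$, and let $X\sim\mathcal P_{\theta_J}$ and $X'\sim\gamma$ be fresh samples. Define
$$\mathrm{err}(\mathcal A):=\tfrac12\mathbb E[1-h_M(X)]+\tfrac12\mathbb E[h_M(X')],\qquad \mathrm{mem}(\mathcal A):=I(M;S\mid\theta_{1:k}),$$
and let $\mathrm{mem}_{k,\ell}(\alpha)$ be the infimum of $\mathrm{mem}(\mathcal A)$ over learners with error at most $\alpha$.

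Let $Z_j$ be the mean of $S_j$, rescaled to have law $\gamma$. It is a sufficient statistic for $\theta_j$. Its squared coordinate-wise correlations with $\theta_j$ and with a fresh point of cluster $j$ are, respectively,
$$\tau=\frac{\ell\lambda^2}{1+(\ell-1)\lambda^2},\qquad\rho=\lambda^2\tau .$$
Hence
$$\kappa_p=\lambda^{-2p}\left[\Big(1+\frac{1-\lambda^2}{\ell\lambda^2}\Big)^p-1\right].$$

We use the following standard inequalities (see Polyanskiy and Wu, 2024).

**Fact 2.1.**

- **(a)** $D(U_s\mu)\le sD(\mu)$. Consequently, if $A\sim\gamma$ and $B$ is obtained from $A$ through $U_s$, then $I(V;B)\le sI(V;A)$ for every Markov chain $V\to A\to B$.
- **(b)** If $a=d_{\rm TV}(\mu,\nu)$, then $D_{\rm KL}(\mu\|\nu)\ge\max\{2a^2,\Lambda(a)\}$.
- **(c)** If $\xi\sim\gamma$ is independent of $V$, then $I(V;V+\sigma\xi)\le\mathbb E\|V-\mathbb EV\|^2/(2\sigma^2)$.
- **(d)** If $|f|\le1$ and $\gamma(|f|)\le\delta<1$, then $\mu(|f|)\le(D(\mu)+\log2)/\log(1/\delta)$.

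Item (d) is the Donsker–Varadhan inequality applied to $|f|\log(1/\delta)$.

## 3 General Framework: Higher-Order SDPIs and Memorization

We first reduce the mixture to a single random distribution on $\mathbb R^d$, which is pseudorandom when $k$ is large. We then show that pseudorandomness strengthens the SDPIs.

### 3.1 Many Clusters imply Pseudorandomness

Let $\mu_M$ be the conditional law of $Z_J$ given $M$. The index $J$ is not revealed, and this is how the number of clusters enters. For $D(\mu)<\infty$ define
$$\mathcal E(\mu):=D(\mu)-D(U_\tau\mu).$$
By Fact 2.1(a), $\mathcal E(\mu)\ge(1-\tau)D(\mu)$.

**Lemma 3.1.** *Let $\mathcal A$ have finite memorization and error at most $\alpha$. Then $\mathbb ED(\mu_M)<\infty$, and:*

1. $\mathrm{mem}(\mathcal A)\ge k\,\mathbb E\,\mathcal E(\mu_M)$.
2. $\mathbb E\,d_{\rm TV}(U_\rho\mu_M,\gamma)\ge\mathbb E[\mu_M(U_\rho h_M)-\gamma(h_M)]\ge1-2\alpha$.
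3. *For every class $\mathcal F$ of bounded functions,*
$$\mathbb E\sup_{f\in\mathcal F}\big(\mu_M(f)-\gamma(f)\big)\le\mathbb E\sup_{f\in\mathcal F}\Big(\frac1k\sum_{j}f(Z_j)-\gamma(f)\Big).$$

*Proof.* Given $(S,M,J)$, the parameter $\theta_J$ is distributed as the output of $U_\tau$ on $Z_J$. So given $M$, we have $\theta_J\sim U_\tau\mu_M$ and $X\sim U_\rho\mu_M$. This proves item 2.

The pairs $(\theta_j,S_j)$ are independent, so the chain rule gives
$$I(M;S\mid\theta_{1:k})=\sum_jI(M,\theta_{-j},S_{<j};S_j\mid\theta_j)\ge\sum_jI(M;S_j\mid\theta_j).\tag{1}$$
Since $J$ is independent of $(Z_J,\theta_J)$, the last sum is at least
$$k\,I(M,J;Z_J\mid\theta_J)\ge k\,I(M;Z_J\mid\theta_J)=k\big(I(M;Z_J)-I(M;\theta_J)\big).$$
Here $I(M;\theta_J)\le I(Z_J;\theta_J)<\infty$. The two informations equal $\mathbb ED(\mu_M)$ and $\mathbb ED(U_\tau\mu_M)$, which proves finiteness and item 1.

Item 3 is Jensen's inequality, because $\mu_M(f)=\mathbb E[\frac1k\sum_jf(Z_j)\mid M]$. ∎

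Items 1 and 2, with Fact 2.1(a,b), recover the additive bound of FKL in the form
$$\mathrm{mem}_{k,\ell}(\alpha)\ge c_\alpha\kappa_1k.\tag{2}$$
Our improvements come from item 3.

**Definition 3.2.** Let $\mathrm{disc}_{p,m}(\mu):=\sup_A|\mu(A)-\gamma(A)|$, where $A$ ranges over intersections of at most $m$ sets of the form $\{Q\le0\}$, with $Q$ a polynomial of degree less than $p$.

These polynomials form a space of dimension $\binom{d+p-1}{p-1}$, so the sets $A$ have VC dimension $O(m\log(2m)\binom{d+p-1}{p-1})$ (Blumer et al., 1989). For a class of VC dimension $v$, the expected uniform deviation on $k$ samples is $O(\sqrt{v/k})$ (Vershynin, 2018, Chapter 8). Item 3 therefore gives
$$\mathbb E\,\mathrm{disc}_{p,m}(\mu_M)=O\left(\sqrt{\frac{m\log(2m)}k\binom{d+p-1}{p-1}}\right).\tag{3}$$

### 3.2 Pseudorandomness implies Higher-Order SDPIs

**Theorem 3.3.** *For every integer $p\ge1$ and all $\tau,\rho,\varepsilon\in(0,1)$, there is an $m$ with the following property. In every dimension, every distribution $\mu$ with $D(\mu)<\infty$ and $\mathrm{disc}_{p,m}(\mu)\le1/m$ satisfies*
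$$\mathcal E(\mu)\ge\frac{1-\tau^p}{\rho^p}\,\Lambda\big(d_{\rm TV}(U_\rho\mu,\gamma)-\varepsilon\big).$$

For the $\chi^2$ divergence, contraction by $s^p$ is immediate when the Hermite components of degrees $1,\dots,p-1$ vanish. However, a large $\chi^2$ divergence does not imply a comparably large KL divergence, so a different argument is needed.

*Proof sketch.* After a little smoothing, the best test between $U_\rho\mu$ and $\gamma$ is close to a polynomial of bounded degree. That polynomial is close to a function of a bounded number of polynomials that behave like independent Gaussians. We use these as coordinates. On a coordinate of degree $q$, the channel $U_s$ acts as $U_{s^q}$. Pseudorandomness says that the coordinates of degree below $p$ remain jointly Gaussian under $\mu$. Conditioning on them leaves only coordinates with SDPI coefficient at most $s^p$. Appendix A gives the full proof.

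## 4 Applications

### 4.1 Polynomially Many Clusters

**Theorem 4.1.** *Fix $\lambda\in(0,1)$, $\alpha\in(0,1/2)$ and integers $\ell,p\ge1$. Let $d\to\infty$ and $k=k(d)$.*

- *If $k/d^{p-1}\to\infty$, then $\mathrm{mem}_{k,\ell}(\alpha)\ge(1-o(1))\,c_\alpha\kappa_pk$.*
- *If $k/d^p\to0$, then $\mathrm{mem}_{k,\ell}(\alpha)\le4c_\alpha\kappa_pk$ for all large $d$.*

In particular, the memorization per cluster stays bounded if and only if $k\le d^{O(1)}$. As $\ell\to\infty$, the ratio $\kappa_p/\kappa_1$ tends to $p\lambda^{-2(p-1)}$. Thus the $1/\ell$ decay of FKL persists on every step, with a constant that is exponential in $p$.

*Proof sketch.* The lower bound combines Theorem 3.3 with (3). The algorithm stores the noisy sum of $k$ rank-one tensors of order $p$, one per cluster. It scores a query by its inner product with this sum. Interference between clusters vanishes when $k\ll d^p$. See Appendix B.

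### 4.2 Weakly Correlated Clusters

The next theorem is non-asymptotic, so $\lambda$ and $\ell$ may depend on $d$ and $k$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following holds whenever $\rho d\ge C\log(2k)$. Let $L:=\log(2+k/(\rho d))$. Then:*

- $\mathrm{mem}_{k,\ell}(1/3)\ge c\,\kappa_1k\min\{L,1/\rho\}$.
- $\mathrm{mem}_{k,\ell}(0.01)\le C\,\kappa_1kL$.

The bounds match when $\rho L=O(1)$. The other term in the minimum cannot be dropped: $\kappa_1/\rho\le\kappa_2\le2\kappa_1/\rho$, so it is the second step of the staircase.

For mixtures, FKL require each cluster to be learnable from one example with error $o(1/k^2)$. This corresponds to $\lambda^4=A\log(k)/d$ for a large constant $A$. Suppose that $d$ is large, $2\le k\le\exp(d^{1/3})$ and $\ell\le\sqrt k$. Then
$$A\log k\le\rho d\le A\ell\log k,\qquad\rho\le\lambda^2=O(1/\log k).$$
It follows that $L=\Theta(\log k)$. Since $\kappa_1=\Theta(d/(\ell\log k))$, we obtain
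$$\mathrm{mem}_{k,\ell}(1/3)=\Theta(kd/\ell).$$

*Proof sketch.* Let $B=\rho\,\mathbb ED(\mu_M)$. If $B\ll1/\rho$, then $U_\rho\mu_M$ is close to a mixture of $e^{O(B)}$ Gaussian shifts. The test associated with such a mixture can favor at most $e^{O(B)}\rho d$ random points, which forces $B=\Omega(L)$. The algorithm splits the clusters into $e^{O(L)}$ groups and stores one noisy sum per group. See Appendix C.

### 4.3 Superpolynomially Many Clusters

**Theorem 4.3.** *Fix $\lambda$ and $\ell$. The following hold with constants that depend only on them and on $\beta$.*

- *For all $d$ and all $k\ge2$,*
$$\mathrm{mem}_{k,\ell}(1/3)=\Omega\left(\frac{k\log k}{\log(2+d/\log k)}\right).$$
- *If $k=\lceil e^{\beta d}\rceil$ for a sufficiently small constant $\beta>0$, then $\mathrm{mem}_{k,\ell}(1/3)=\Theta(kd)$ as $d\to\infty$.*

The proof, in Appendix D, applies (3) with a growing degree.

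## 5 Lower Bounds for Clusters of Unequal Sizes

Suppose that $k_\ell$ clusters have exactly $\ell$ examples. Let $\alpha_\ell$ be the error of $\mathcal A$ when positive test points come from the uniform mixture of those clusters.

**Proposition 5.1.** $\mathrm{mem}(\mathcal A)\ge\sum_{\ell\ge1:\,k_\ell>0}\mathrm{mem}_{k_\ell,\ell}(\alpha_\ell)$.

*Proof.* Apply (1) to the groups of clusters of equal size. For each group, consider the learner that generates all other groups by itself and runs $\mathcal A$. It has error $\alpha_\ell$, and its memorization is that group's term in the sum. ∎

In the i.i.d. mixture model of FKL, conditioning on the frequencies and on the cluster indices of the examples does not increase memorization, as in the proof of their mixture bound. The proposition applies after this conditioning. For example, $k$ samples from the uniform mixture produce about $k/e$ singleton clusters. If $k\gg d^{p-1}$, constant advantage on them requires memorization $\Omega(k(\lambda^{-4p}-\lambda^{-2p}))$.

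## 6 Discussion

The cost of a cluster depends on the number of clusters around it. Low-degree statistics are stable under noise, so a model that uses them can afford to blur its examples heavily. But statistics of degree $p$ can serve only about $d^p$ clusters. Beyond that point the model must use less stable statistics, and these require a more precise record of the data.

Two questions remain open. First, Theorem 3.3 is proved by compactness. It gives no bound on $m$, so it does not allow $p$ to grow with $d$. We expect the staircase to continue until $\kappa_p$ reaches $\kappa_1\log k$, but Theorem 4.3 does not prove this. Second, our proofs are specific to Gaussian clusters, and we do not know the behavior of the Boolean and sparse problems of FKL.

## A Proofs for Section 3

### A.1 Gaussian coordinates

Fix a sequence of dimensions $d_i$ and a nonprincipal ultrafilter on $\mathbb N$. In this appendix, limits in $i$ are taken along the ultrafilter. Thus bounded real sequences converge, as do tight sequences of distributions on a fixed Euclidean space.

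Let $\mathcal K$ be the ultraproduct of the spaces $L^2(\mathbb R^{d_i},\gamma)$. This is the Hilbert space of norm-bounded sequences $F=(F_i)$, modulo null sequences, with $\langle F,F'\rangle=\lim\gamma(F_iF_i')$. Let $\mathcal H_q$ be the closed subspace of sequences in the $q$-th Wiener chaos, the span of the Hermite polynomials of degree exactly $q$. Let $\mathcal H_{\le q}=\bigoplus_{r\le q}\mathcal H_r$.

A polynomial $P$ of degree $q$ satisfies $\|P\|_4\le3^{q/2}\|P\|_2$ by hypercontractivity. Hence multiplication $\mathcal H_{\le r}\times\mathcal H_{\le q}\to\mathcal H_{\le r+q}$ is well defined and continuous.

For $q\ge1$, call $F\in\mathcal H_q$ *primitive of degree $q$* if it is orthogonal to $AB$ for all $A\in\mathcal H_r$, $B\in\mathcal H_{q-r}$ and $0<r<q$. The primitive elements of each degree form a subspace.

Every element of the $q$-th chaos on $\mathbb R^d$ is a multiple integral $I_q(f)$ of a symmetric tensor $f$, with $\|I_q(f)\|_2^2=q!\|f\|^2$. Let $f^{[r]}$ be the $d^r\times d^{q-r}$ matrix obtained by flattening $f$.

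**Fact A.1** (Nualart and Peccati, 2005; Peccati and Tudor, 2005). *A sequence $I_q(f_i)$ with convergent variance is asymptotically normal if $\|(f_i^{[r]})^\top f_i^{[r]}\|_F\to0$ for all $0<r<q$. A sequence of vectors of chaos elements, with fixed length, fixed degrees and convergent covariance, is asymptotically jointly normal if each coordinate is asymptotically normal.*

These statements also hold along the ultrafilter. Indeed, finitely many ultrafilter limits, including that of the distance to the limiting law, are ordinary limits along a common subsequence.

Let $G=(G^1,\dots,G^t)$ be an orthonormal family of primitive elements of degrees $q_1,\dots,q_t$. We write $G_i:\mathbb R^{d_i}\to\mathbb R^t$ for its $i$-th term, and $U_s^*$ for the channel on $\mathbb R^t$ that applies $U_{s^{q_j}}$ to coordinate $j$.

**Lemma A.2.**

1. *Every element of $\mathcal H_{\le q}$ can be approximated arbitrarily well in $\mathcal K$ by $P(G)$, for a polynomial $P$ and a finite orthonormal family $G$ of primitive elements.*
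2. *For every such family, the law of $G_i$ under $\gamma$ converges to the standard Gaussian on $\mathbb R^t$. For bounded continuous $\phi$ and $s\in(0,1)$, we have $U_s[\phi(G)]=(U_s^*\phi)(G)$ in $\mathcal K$.*

*Proof.* For item 1, let $\mathcal V_q$ be the closed span of products of primitive elements whose degrees sum to at most $q$, including the empty product. We show by induction that $\mathcal V_q=\mathcal H_{\le q}$. This is clear for $q=0$.

Let $F\in\mathcal H_{\le q}$ be orthogonal to $\mathcal V_q$. It is orthogonal to $\mathcal V_{q-1}=\mathcal H_{\le q-1}$, so $F\in\mathcal H_q$. For $0<r<q$, continuity of multiplication gives $\mathcal H_r\mathcal H_{q-r}\subseteq\mathcal V_r\mathcal V_{q-r}\subseteq\mathcal V_q$. Thus $F$ is primitive, so it lies in $\mathcal V_q$ and must be zero. Gram–Schmidt within each degree makes the finitely many primitive elements in an approximation orthonormal.

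For item 2, let $(I_q(f_i))$ be primitive. For symmetric tensors $u,v$ of orders $r$ and $q-r$, the product formula gives
$$\gamma\big(I_q(f_i)I_r(u)I_{q-r}(v)\big)=q!\,\langle f_i,u\otimes v\rangle.$$
The top singular vectors of $f_i^{[r]}$ can be taken symmetric. Using them as $u$ and $v$, primitivity gives $\|f_i^{[r]}\|_{\rm op}\to0$. Since $\|(f_i^{[r]})^\top f_i^{[r]}\|_F\le\|f_i^{[r]}\|_{\rm op}\|f_i\|$, the sequence is asymptotically normal.

Now let $y=\sqrt s\,x+\sqrt{1-s}\,\xi$ for independent $x,\xi\sim\gamma$. Every coordinate of $(G_i(x),G_i(y))$ is a chaos element in $(x,\xi)$ and is asymptotically normal. The covariance of $G_i^j(x)$ and $G_i^{j'}(y)$ tends to $s^{q_j/2}\mathbf 1\{j=j'\}$. By Fact A.1, the pair converges in law to a standard Gaussian vector and its image under $U_s^*$. So for bounded continuous $\phi,\psi$,
$$\langle\psi(G),U_s[\phi(G)]\rangle=\gamma(\psi\cdot U_s^*\phi).$$
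Applying this with $s^2$ and with $s$, and using the convergence of $G_i$ itself, we get
$$\|U_s[\phi(G)]\|^2=\langle(U_s^*\phi)(G),U_s[\phi(G)]\rangle=\|(U_s^*\phi)(G)\|^2=\gamma\big((U_s^*\phi)^2\big).$$
The difference of the two elements therefore has norm zero. ∎

### A.2 Proof of Theorem 3.3

Suppose that the theorem fails. Then for each $i$ there is a distribution $\mu_i$ on some $\mathbb R^{d_i}$ with $D(\mu_i)<\infty$, $\mathrm{disc}_{p,i}(\mu_i)\le1/i$ and
$$\mathcal E(\mu_i)<\kappa_p\Lambda(a_i-\varepsilon),\qquad a_i:=d_{\rm TV}(U_\rho\mu_i,\gamma).$$
Since $\mathcal E(\mu_i)\ge(1-\tau)D(\mu_i)\ge0$, we have $a_i>\varepsilon$ and
$$D(\mu_i)\le b:=\kappa_p\Lambda(1-\varepsilon)/(1-\tau).$$
Let $a=\lim a_i\ge\varepsilon$ and $E=\lim\mathcal E(\mu_i)$. Then
$$E\le\kappa_p\Lambda(a-\varepsilon).\tag{4}$$

**Choosing coordinates.** Choose indicator functions $h_i$ with $a_i=(U_\rho\mu_i)(h_i)-\gamma(h_i)$, and let $h=(h_i)\in\mathcal K$. Fix $s\in(\rho,1)$, and fix $\delta\in(0,1)$ such that
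$$\delta+\frac{b+\log2}{\log(1/\delta)}\le\frac\varepsilon2.$$
The element $U_sh$ is within $s^{q/2}$ of $\mathcal H_{\le q}$ for every $q$. By Lemma A.2, there are $G$ and $P$ with $\|U_sh-P(G)\|<\delta$. Let $\psi$ be $P$ clipped to $[0,1]$. As $U_sh_i$ takes values in $[0,1]$, we also have $\|U_sh-\psi(G)\|<\delta$.

**Passing to the limit.** By Chebyshev's inequality and Fact 2.1(d), the laws of $G_i$ under $\mu_i$ are tight. Let $\mu^*$ be their limit. Data processing and the joint lower semicontinuity of the KL divergence give $D(\mu^*)\le b$.

Let $\phi$ be bounded and continuous, and let $r\in(0,1)$. By Lemma A.2 and Fact 2.1(d),
$$\lim\nu_i\big(|U_r[\phi(G_i)]-(U_r^*\phi)(G_i)|\big)=0\quad\text{whenever }D(\nu_i)\le b\text{ for all }i.\tag{5}$$
Taking $\nu_i=\mu_i$ shows that the law of $G_i$ under $U_r\mu_i$ converges to $U_r^*\mu^*$.

**Accuracy is preserved.** We have $a_i=(U_{\rho/s}\mu_i)(U_sh_i)-\gamma(U_sh_i)$. By Fact 2.1(d) and the choice of $\delta$, replacing $U_sh_i$ with $\psi(G_i)$ changes the limit by at most $\varepsilon/2$. Therefore
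$$d_{\rm TV}(U^*_{\rho/s}\mu^*,\gamma)\ge(U^*_{\rho/s}\mu^*)(\psi)-\gamma(\psi)\ge a-\varepsilon/2.\tag{6}$$

**Memorization does not increase.** Define two laws for a pair $(z,\theta)$:

- Under $\pi_i$, draw $z\sim\mu_i$ and pass it through $U_\tau$ to get $\theta$.
- Under $\pi_i'$, draw $\theta\sim U_\tau\mu_i$ and pass it through $U_\tau$ to get $z$.

Let $g_i=d\mu_i/d\gamma$. With respect to the standard Gaussian pair of squared correlation $\tau$, these laws have densities $g_i(z)$ and $U_\tau g_i(\theta)$. Hence $D_{\rm KL}(\pi_i\|\pi_i')=\mathcal E(\mu_i)$.

Define $\pi^*$ and $\pi'^*$ in the same way from $\mu^*$ and $U_\tau^*$. For bounded continuous $\phi_1,\phi_2$, apply (5) with $\nu_i=\mu_i$ and with $\nu_i=U_\tau\mu_i$. The expectations of $\phi_1(G_i(z))\phi_2(G_i(\theta))$ under $\pi_i$ and $\pi_i'$ then converge, respectively, to
$$\mu^*(\phi_1\cdot U_\tau^*\phi_2)\qquad\text{and}\qquad(U_\tau^*\mu^*)(\phi_2\cdot U_\tau^*\phi_1).$$
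The laws of $(G_i(z),G_i(\theta))$ are tight, so they converge to $\pi^*$ and $\pi'^*$. Data processing and lower semicontinuity give
$$E\ge D_{\rm KL}(\pi^*\|\pi'^*)=D(\mu^*)-D(U_\tau^*\mu^*).\tag{7}$$

**The limit contracts at order $p$.** Write points of $\mathbb R^t$ as $(x,y)$, where $x$ consists of the coordinates of degree below $p$. The distribution function of these coordinates of $G_i$ is given by events of the kind in Definition 3.2. For $i\ge t$, its values under $\mu_i$ and $\gamma$ thus differ by at most $1/i$. So $x$ is standard Gaussian under $\mu^*$, and the chain rule gives
$$D(\mu^*)=\mathbb E_xD(\mu^*(\cdot\mid x)).$$
By Fact 2.1(a), applying $U_{r^p}$ to $y$ alone multiplies this divergence by at most $r^p$. The channel $U_r^*$ is this operation followed by a channel that preserves $\gamma$. Hence
$$D(U_r^*\mu^*)\le r^pD(\mu^*)\quad\text{for all }r\in(0,1).\tag{8}$$

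**Conclusion.** Combine (7) with (8) for $r=\tau$ and $r=\rho/s$, and then use (6) and Fact 2.1(b):
$$E\ge(1-\tau^p)D(\mu^*)\ge s^p\kappa_p\,D(U^*_{\rho/s}\mu^*)\ge s^p\kappa_p\Lambda(a-\varepsilon/2).$$
Neither $E$ nor $a$ depends on $s$, so $E\ge\kappa_p\Lambda(a-\varepsilon/2)$. Since $a\ge\varepsilon$, this contradicts (4). ∎

## B Proof of the Staircase

### B.1 Memorization lower bound

Fix $\varepsilon\in(0,1)$ and take $m$ from Theorem 3.3. Let $\mathcal A$ have finite memorization and error at most $\alpha$. Let $\mathcal B$ be the event that $\mathrm{disc}_{p,m}(\mu_M)>1/m$. Since $\binom{d+p-1}{p-1}\le(2d)^{p-1}$, Markov's inequality and (3) give $\Pr[\mathcal B]\le\varepsilon$ once $k/d^{p-1}$ exceeds a constant that depends only on $p$, $m$ and $\varepsilon$.

We always have
$$\mathcal E(\mu_M)\ge\kappa_p\Lambda\big(d_{\rm TV}(U_\rho\mu_M,\gamma)-\varepsilon-\mathbf 1_{\mathcal B}\big).$$
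Outside $\mathcal B$ this is Theorem 3.3, and on $\mathcal B$ the right side is zero. Lemma 3.1 and Jensen's inequality give
$$\mathrm{mem}(\mathcal A)\ge k\kappa_p\Lambda(1-2\alpha-2\varepsilon).$$
As $\varepsilon$ is arbitrary, the first item of Theorem 4.1 follows.

### B.2 Memorization upper bound

Let $z^{(1)},\dots,z^{(p)}$ be disjoint blocks of $d'=\lfloor d/p\rfloor$ coordinates of $z$. Set
$$\varphi(z)=z^{(1)}\otimes\dots\otimes z^{(p)}\in\mathbb R^N,\qquad N=(d')^p,\qquad\Delta^2=8c_\alpha,\qquad\sigma^2=\rho^pN/\Delta^2.$$
The algorithm draws $\xi\sim\mathcal N(0,I_N)$ and outputs
$$M=\sum_{j=1}^k\varphi(Z_j)+\sigma\xi,\qquad h_M(x)=\mathbf 1\left\{\frac{\langle M,\varphi(x)\rangle}{\sigma\sqrt N}\ge\frac\Delta2\right\}.$$

**Memorization.** The coordinates of $\varphi$ are centered and orthonormal under $\gamma$, and $\mathbb E[\varphi(Z_j)\mid\theta_j]=\tau^{p/2}\varphi(\theta_j)$. So the total variance of $\sum_j\varphi(Z_j)$ given $\theta_{1:k}$ has expectation $kN(1-\tau^p)$. Applying Fact 2.1(c) conditionally on $\theta_{1:k}$,
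$$\mathrm{mem}(\mathcal A)\le\frac{kN(1-\tau^p)}{2\sigma^2}=4c_\alpha\kappa_pk.$$

**Accuracy.** The score of a test point $x$ has three parts.

- The noise contributes a centered Gaussian of variance $\|\varphi(x)\|^2/N$, and this variance tends to $1$ in probability.
- The clusters independent of $x$ contribute a term with second moment at most $k/\sigma^2$, which tends to $0$.
- If $x$ comes from cluster $j$, that cluster contributes $\Delta\rho^{-p/2}\prod_{i=1}^p\big(\langle Z_j^{(i)},x^{(i)}\rangle/d'\big)$, which tends to $\Delta$ in probability.

So the error tends to $\alpha':=\Pr[\mathcal N(0,1)>\Delta/2]$. Comparing the Gaussian measure of the square $[-\Delta/2,\Delta/2]^2$ with that of its inscribed disc gives
$$(1-2\alpha')^2>1-e^{-\Delta^2/8}=(1-2\alpha)^2.$$
Thus $\alpha'<\alpha$, and the error is below $\alpha$ for large $d$. ∎

## C Proof for Weakly Correlated Clusters

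### C.1 Memorization lower bound

Let $\mathcal W$ be the set of $m\times d$ matrices whose rows $w_1,\dots,w_m$ have norm at most $R$. For $W\in\mathcal W$, let $\nu_W=\frac1m\sum_i\mathcal N(w_i,I_d)$.

**Lemma C.1.** *If $\rho<1/2$ and $D(\mu)<\infty$, then some $W\in\mathcal W$ satisfies*
$$d_{\rm TV}(U_\rho\mu,\nu_W)\le\delta(\mu):=\rho\sqrt{2D(\mu)}+\frac{2\rho D(\mu)}{R^2}+\frac{e^{R^2/2}}{2\sqrt m}.$$

*Proof.* Talagrand's (1996) transportation inequality couples $Z\sim\mu$ and $\Gamma\sim\gamma$ so that $\mathbb E\|Z-\Gamma\|^2\le2D(\mu)$. Let $w=\sqrt\rho\,(Z-\Gamma)$. With fresh standard Gaussians $\xi_1,\xi_2$, define
$$Y_1=\sqrt\rho\,\Gamma+\sqrt{1/2-\rho}\,\xi_1,\qquad Y_2=w+\xi_2/\sqrt2.$$
Then $Y_1+Y_2\sim U_\rho\mu$. The vector $\sqrt2Y_1$ is obtained from $\Gamma$ through $U_{2\rho}$, so Fact 2.1(a,c) gives
$$I(Y_1;Y_2)\le2\rho\,I(\Gamma;Y_2)\le2\rho\,I(w;Y_2)\le2\rho\,\mathbb E\|w\|^2\le4\rho^2D(\mu).$$
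If $Y_1$ and $Y_2$ were independent, their sum would have law $\mathbb E_w\mathcal N(w,I_d)$. By Fact 2.1(b), this mixture is within $\rho\sqrt{2D(\mu)}$ of $U_\rho\mu$ in total variation.

Replace $w$ by $0$ when $\|w\|>R$. By Markov's inequality this changes the mixture by at most $2\rho D(\mu)/R^2$.

Finally, take the rows of $W$ to be independent copies of the truncated $w$. The density of $\mathcal N(w,I_d)$ with respect to $\gamma$ has squared $L^2(\gamma)$ norm $e^{\|w\|^2}\le e^{R^2}$. So the density of $\nu_W$ differs from its mean by at most $e^{R^2}/m$ in expected squared $L^2(\gamma)$ norm. Some choice of $W$ therefore adds at most the third term. ∎

Let $g_W=d\nu_W/d\gamma$ and $\psi_W=g_W/(1+g_W)$. By Cauchy–Schwarz,
$$\nu_W(\psi_W)-\gamma(\psi_W)=\frac12\gamma\left(\frac{(g_W-1)^2}{1+g_W}\right)\ge d_{\rm TV}(\nu_W,\gamma)^2.\tag{9}$$
Let $f_W=U_\rho\psi_W$ and $\eta(\mu)=\sup_{W\in\mathcal W}(\mu(f_W)-\gamma(f_W))$. Taking $W=0$ shows that $\eta(\mu)\ge0$.

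**Lemma C.2.** *If $R^2\le m$ and $\rho d\ge1$, then $\mathbb E\,\eta(\mu_M)=O(m^2\sqrt{\rho d/k})$.*

*Proof.* The function $\Psi(u)=\sum_ie^{u_i}/(m+\sum_ie^{u_i})$ is $1$-Lipschitz on $\mathbb R^m$. Set $v=(\|w_i\|^2/2)_{i\le m}$ and $\Sigma=((1-\rho)WW^\top)^{1/2}$. Then
$$f_W(z)=\mathbb E_{\xi\sim\mathcal N(0,I_m)}\Psi(\sqrt\rho\,Wz-v+\Sigma\xi),$$
and consequently
$$|f_W(z)-f_{W'}(z)|^2\le3\big(\rho\|(W-W')z\|^2+\|v-v'\|^2+\|\Sigma-\Sigma'\|_F^2\big).$$
By Lemma 3.1(3) and symmetrization with standard Gaussian multipliers $\zeta_j$,
$$\mathbb E\,\eta(\mu_M)\le\frac{\sqrt{2\pi}}k\,\mathbb E\sup_W\sum_j\zeta_jf_W(Z_j).$$
Condition on $Z_{1:k}$. By the Sudakov–Fernique inequality, the expected supremum is at most that of
$$\sqrt3\sum_j\big(\sqrt\rho\,\langle\zeta_j',WZ_j\rangle+\langle\zeta_j'',v\rangle+\langle\zeta_j''',\Sigma\rangle\big),$$
where the new multipliers are independent standard Gaussian vectors and matrices. We have $\|\Sigma\|_F\le\|W\|_F\le R\sqrt m$ and $\|v\|\le R^2\sqrt m$. By Cauchy–Schwarz, and after averaging over $Z_{1:k}$, this expected supremum is at most
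$$\sqrt{3k}\,\big(Rm\sqrt{\rho d}+R^2m+Rm^{3/2}\big)=O(m^2\sqrt{k\rho d}).\qquad∎$$

**Conclusion.** Let $\mathcal A$ have finite memorization and error at most $1/3$, and let $B=\rho\,\mathbb ED(\mu_M)$. Lemma 3.1 gives $\mathrm{mem}(\mathcal A)\ge\kappa_1kB$. Together with Fact 2.1(a,b), it also gives $B\ge2/9$.

If $\rho B\ge2\cdot10^{-4}$, the claimed bound holds. Otherwise $\rho<1/2$. Set $R^2=200B$ and $m=\lceil10^4e^{R^2}\rceil$. Then
$$\mathbb E\,\delta(\mu_M)\le\sqrt{2\rho B}+0.01+0.005\le0.04.$$
For the matrix $W$ that Lemma C.1 provides for $\mu$, inequality (9) gives $d_{\rm TV}(\nu_W,\gamma)^2\le\delta(\mu)+\eta(\mu)$. Hence
$$d_{\rm TV}(U_\rho\mu,\gamma)\le\delta(\mu)+\sqrt{\delta(\mu)+\eta(\mu)}.$$
Taking $\mu=\mu_M$ and averaging,
$$1/3\le0.04+\sqrt{0.04+\mathbb E\,\eta(\mu_M)},$$
so $\mathbb E\,\eta(\mu_M)\ge0.04$. Lemma C.2 now gives $k/(\rho d)=O(m^4)$. Therefore $L=O(\log m)=O(B)$, as required. ∎

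### C.2 Memorization upper bound

Let $C_0$ be a large absolute constant, and take $C\ge C_0$. Put
$$u=\frac k{\rho d},\qquad m=\min\{k,\lceil8C_0^2(2+u)^2\rceil\},\qquad\sigma^2=\frac{\rho d}{C_0\log(2m)}.$$
Split the clusters into $m$ groups, as evenly as possible. Every group has size at most $\sigma^2$. If $m=k$, this follows from $\rho d\ge C\log(2k)$. Otherwise the sizes are at most $2k/m$, and $2k/m\le\sigma^2$ because $2C_0u\log(2m)\le2C_0u\sqrt{2m}\le m$.

For each group $i$, the algorithm stores $V_i=\sum_{j\in\text{group }i}Z_j+\sigma\xi_i$, with independent $\xi_i\sim\gamma$. It labels $x$ as positive if
$$\max_i\frac{\langle V_i,x\rangle}{\|V_i\|}\ge\sqrt{2\log(200m)}.$$

**Memorization.** By Fact 2.1(c),
$$\mathrm{mem}(\mathcal A)\le\frac{kd(1-\tau)}{2\sigma^2}=\frac{C_0}2\kappa_1k\log(2m)=O(\kappa_1kL).$$

**Accuracy.** For a null point, each of the $m$ statistics is standard Gaussian. By a union bound, the point is accepted with probability at most $1/200$.

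A positive point from group $i$ is jointly Gaussian with $V_i$, with coordinate-wise correlation $r\ge\sqrt{\rho/(2\sigma^2)}$. Its $i$-th statistic is distributed as $r\|\xi\|+\sqrt{1-r^2}\,\zeta$, with $\xi\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$. We have $r^2d\ge C_0\log(2m)/2$ and $d\ge C_0\log2$. For large $C_0$, the statistic therefore exceeds the threshold with probability at least $0.99$. ∎

## D Proof for Superpolynomially Many Clusters

Let $\mathcal A$ have finite memorization and error at most $1/3$, and let $q\ge1$. Let $f=U_\rho h_M$, and let $\tilde f$ be its Hermite projection onto degrees below $q$, clipped to $[0,1]$. Then $\|f-\tilde f\|_{L^2(\gamma)}\le\rho^{q/2}$. Integrating over the level sets of $\tilde f$ gives
$$\mu_M(\tilde f)-\gamma(\tilde f)\le\mathrm{disc}_{q,1}(\mu_M).$$
By Lemma 3.1(2), Fact 2.1(d) and (3),
$$\frac13\le\mathbb E[\mu_M(f)-\gamma(f)]\le\frac{2(\mathbb ED(\mu_M)+\log2)}{q\log(1/\rho)}+\rho^{q/2}+O\left(\sqrt{\frac1k\binom{d+q}q}\right).\tag{10}$$

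Let $y=2+d/\log k$ and $q=\lfloor c\log k/\log y\rfloor$, for a small absolute constant $c$. If $q\ge1$, then $d/q\le2y^2/c$, and so
$$\log\binom{d+q}q\le q\log\big(e(1+d/q)\big)\le c\log k\left(2+\frac{\log(3e/c)}{\log2}\right)\le\frac12\log k.$$
The last term of (10) is thus $O(k^{-1/4})$. Note also that $k\ge2^{q/c}$.

Suppose that $q$ exceeds a large enough constant depending on $\rho$. Then the last two terms of (10) sum to at most $1/6$, which gives $\mathbb ED(\mu_M)=\Omega(q)$. By Lemma 3.1,
$$\mathrm{mem}(\mathcal A)\ge k(1-\tau)\,\mathbb ED(\mu_M)=\Omega(kq).$$
For smaller $q$, the claimed bound follows from (2). This proves the first item of Theorem 4.3.

For $k=\lceil e^{\beta d}\rceil$, the first item gives $\Omega(kd)$. If $\beta<\rho/C$, then Theorem 4.2 applies for large $d$ and gives the matching bound $O(k\log k)=O(kd)$. ∎
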